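# Only Known Constraints Trap the Greedy Learner in Generic Linear Programs with Unobserved Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear programming with unobserved constraints (LPUC), the simplest learner estimates the constraints, solves the estimated program, and explores with probability $p(t)$. We ask how much exploration it needs. We take a fixed program in general position, with smooth increasing feedback and nondegenerate i.i.d. sub-Gaussian noise. Even for $p\equiv0$, the solutions converge almost surely to a vertex. This vertex is either optimal or a *trap*, where only constraints known to the learner have multipliers of the wrong sign. Without traps, regret and constraint violation are almost surely $O(\sqrt{T\log\log T})$. The same holds with traps if $\sum p(t)$ diverges at a logarithmic or any slower rate. For Gaussian noise, unrestricted estimates and $0<p(t)<1$, we prove two converses. A summable schedule ends in each trap with positive probability. Moreover, if $d\ge2$ and the feasible set is interior to the decision set, sub-logarithmic exploration has expected regret at least $T^{1-\alpha-o(1)}$ for an explicit $\alpha<1/2$.

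**Keywords:** Online Learning, Linear Programming, Greedy Algorithms, Incomplete Learning

## 1. Introduction

We study a decision maker who learns the constraints of a linear program by trial and error. Consider a plant manager who does not know how much of each resource a production plan uses. A natural routine is to fit the constraints to past measurements and run the plan that is optimal for the fit. Deliberately running a random plan is harder to justify. Is it ever necessary?

Yang, Mannor and Xu formalized this problem as LPUC. Their algorithm LPUC-ED follows the routine above, but explores with probability $p(t)\propto t^{-1/3}$, and has regret $O(dT^{2/3}\log T)$. Their LPUC-UCB reaches $O(d\sqrt T\log T)$ by solving non-convex programs. Later algorithms explore through optimism (Gangrade et al., 2024) or randomly perturbed programs (Gangrade and Saligrama, 2025). Yet the schedule printed in the original experiments is $p(t)=0.1/t^3$. It almost never explores, and the reported regret is still sub-linear.

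Existing theory suggests that this should fail. Guarantees for greedy linear bandits rely on diverse contexts (Kannan et al., 2018; Bastani et al., 2021), and here there are no contexts. Greedy least-squares control can stop learning (Lai and Robbins, 1982; Keskin and Zeevi, 2018). For finite model classes, Slivkins et al. (2025) show that greedy play can fail exactly when there is a *decoy*: a model whose optimal action is suboptimal in truth, and which agrees with the truth at that action. In LPUC, tilting the unknown constraints about a suboptimal vertex that lies on one of them produces a decoy.

We show that for a fixed generic program with smooth, noisy feedback, a decoy matters only if a *known* constraint supports it. The estimated vertex moves with the noise, and this movement reveals the slopes of the constraints. It covers every direction except those blocked by tight known constraints. This yields three results for schedules with $\sum_{s\le t}p(s)=O(\log t)$.

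- The greedy solutions converge to the optimum or to a trap, which can be read off the dual multipliers. If $\sum p(t)=\infty$, they converge to the optimum. When the limit is optimal, we determine regret and violation up to $o(\sqrt T)$.
- For Gaussian noise, unrestricted estimates and $0<p(t)<1$, the list of limits is exact. Almost sure success is then equivalent to having no trap or a divergent $\sum p(t)$.
- In the same Gaussian setting, if $\sum_{s\le t}p(s)=o(\log t)$, the multipliers also give a polynomial lower bound on the probability of linear regret.

The closest precedent for the mechanism is Lai and Robbins (1981), who showed that scalar stochastic approximation generates enough spread to estimate a slope. A linear program adds the choice among competing vertices, and the learner may switch between them with nearly singular estimates. Our proof borrows two ideas. We sort rounds by their active basis, as Gangrade et al. (2024) do. We also use the recursion for cumulative prediction error from Lai and Wei (1982) and Wei (1987). The link between them is that, at a vertex of the estimated polytope, the prediction error determines the displacement from the true vertex.

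**Notations:** We write $y(x)=(x^\top,-1)^\top$, $\tilde u=(u^\top,0)^\top$, $\|u\|_M^2=u^\top Mu$ and $[u]_+=\max\{u,0\}$ (entrywise). The identity matrix is $\mathrm{Id}$.

## 2. Problem Setting

The learner repeatedly faces the program
$$\min\ c^\top x\quad\text{s.t.}\quad a_i^\top x\le b_i\ \ (i=1,\dots,m),\quad x\in\mathcal S.\tag{1}$$
The cost $c\in\mathbb R^d$ and the polytope $\mathcal S$ are known. We write the facet inequalities of $\mathcal S$ as $a_j^\top x\le b_j$ with $j>m$, and call them the *known* constraints. For $i\le m$, the vector $\theta_i=(a_i^\top,b_i)^\top$ is unknown and lies in a known admissible set $\mathcal A_i$. Playing $x_t$ reveals
$$r_i(t)=f(a_i^\top x_t-b_i)+\xi_i(t),\qquad i=1,\dots,m.$$

A *basis* is a set of $d$ constraints whose known members are simultaneously tight at some point of $\mathcal S$. Its *basic solution* makes all $d$ constraints tight. We assume the following.

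1. The feasible set $\mathcal P$ of (1) is nonempty, and $[-B,B]^d\subseteq\mathcal S$ for some $B\ge1$.
2. Each $\mathcal A_i$ is closed and convex, with $\theta_i$ in its interior. The known function $f$ is continuously differentiable, and $0<c_f\le f'(\theta^\top y(x))\le l_f$ for all admissible $\theta$ and $x\in\mathcal S$. Also $f(0)=0$ and $f'(u)=1+O(|u|)$ near zero, where $f'(0)=1$ is a choice of units.
3. The vectors $\xi(t)$ are i.i.d. and centered, with $R$-sub-Gaussian coordinates and covariance $\Sigma\succ0$. They are independent of the learner's randomization.
4. *General position.* Every basis has linearly independent normals, and the basic solutions of different bases have different costs.

Assumption 4 says that finitely many polynomials in the data are nonzero. If $\mathcal S$ is a simple polytope, such as a cube, it holds for almost all $(c,\theta_1,\dots,\theta_m)$. It implies that the optimum $x^*$ is unique and that exactly $d$ constraints are tight at each vertex of $\mathcal P$. In particular, a strictly feasible point exists.

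We use the performance measures of Yang, Mannor and Xu:
$$\mathrm{Regret}(T)=\sum_{t=1}^T|c^\top x_t-c^\top x^*|,\qquad \mathrm{Violation}(T)=\sum_{t=1}^T\sum_{i=1}^m[a_i^\top x_t-b_i]_+ .$$

For a vertex $v$ of $\mathcal P$, let $I(v)$ and $J(v)$ be its tight unknown and known constraints. Define its multipliers by
$$c+\sum_{i\in I(v)\cup J(v)}\lambda_i(v)\,a_i=0.$$
They are nonzero because adjacent vertices have different costs. They are all positive exactly when $v=x^*$.

**Definition.** A vertex $v\ne x^*$ is a *trap* if $I(v)\neq\emptyset$ and $\lambda_i(v)>0$ for all $i\in I(v)$.

A trap lies on a proper face of $\mathcal S$ and is the best feasible point of that face. So there is no trap if $\mathcal P\subset\operatorname{int}\mathcal S$.

## 3. Algorithm

Algorithm 1 is LPUC-ED with a general schedule. Let $y_t=y(x_t)$ and $M_t=\sum_{s<t}y_sy_s^\top$. The estimator is that of Filippi et al. (2010):
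$$\hat\theta_{i,t}\in\arg\min_{\theta\in\mathcal A_i}\Big\|\sum_{s<t}\big(f(\theta^\top y_s)-r_i(s)\big)y_s\Big\|_{M_t^{-1}}.\tag{2}$$
Ties are broken by any fixed measurable rule.

> **Algorithm 1** LPUC-ED with schedule $p$
>
> **Input:** $c$, $\mathcal S$ and probabilities $p(t)\in[0,1]$.
>
> 1) Play the $d$ standard basis vectors and the origin.
>
> **for** $t=d+2,d+3,\dots$ **do**
>
> 2) Compute the estimates (2).
>
> 3) Find an optimal extreme point of the *plug-in program*
> $$\min\{c^\top x:\ x\in\mathcal S,\ \hat\theta_{i,t}^\top y(x)\le0\text{ for all }i\le m\}.$$
>
> 4) Toss a coin with success probability $p(t)$. If it succeeds, or the plug-in program is infeasible, play a uniform point on the sphere of radius $B$ (an *exploratory* round). Otherwise play the extreme point (a *greedy* round).
>
> **end for**

## 4. Performance Guarantees

Theorem 1 identifies the possible limits. Theorem 2 shows that all of them occur, and Theorem 4 concerns expected regret. The proofs are in the appendices. Let $\bar\xi(t)=\frac1{t-1}\sum_{s<t}\xi(s)$.

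**Theorem 1** *Let Assumptions 1–4 hold and $\sum_{s\le t}p(s)=O(\log t)$, where $p\equiv0$ is allowed. Almost surely, only finitely many plug-in programs are infeasible, and there is a vertex $v$ of $\mathcal P$ with the following properties.*

*(a) In all sufficiently late greedy rounds,*
$$a_i^\top(x_t-v)=-\bar\xi_i(t)+o(t^{-1/2})\ \ (i\in I(v)),\qquad a_j^\top(x_t-v)=0\ \ (j\in J(v)).\tag{3}$$

*(b) The vertex $v$ is $x^*$ or a trap. If $\sum_tp(t)=\infty$, then $v=x^*$.*

*(c) On the event $v=x^*$,*
$$\mathrm{Regret}(T)=\sum_{t=2}^T\Big|\sum_{i\in I(v)}\lambda_i(v)\bar\xi_i(t)\Big|+o(\sqrt T),$$
$$\mathrm{Violation}(T)=\sum_{t=2}^T\sum_{i\in I(v)}[-\bar\xi_i(t)]_++o(\sqrt T).$$
*In particular, both are $O(\sqrt{T\log\log T})$.*

For linear feedback, consider a learner who is told every $a_i$ and estimates only the $b_i$, by averaging. Its plug-in solutions eventually satisfy (3) at $x^*$ with no remainder. So when the limit is optimal, learning the whole constraint matrix costs nothing to first order.

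The rate in (c) improves on the $\sqrt T\log T$ bound for LPUC-UCB, with one ordinary linear program per round. Unlike that bound, it is asymptotic and concerns a fixed program. It does not follow from the consistency criterion of Lai and Wei (1982), which needs $\lambda_{\min}(M_t)/\log t\to\infty$. Plays satisfying (3) fail that criterion.

The converses use the *Gaussian setting*: Assumptions 1–4 hold, $\xi(t)\sim\mathcal N(0,\sigma^2\mathrm{Id})$, every $\mathcal A_i=\mathbb R^{d+1}$, and $0<p(t)<1$ for all $t$.

**Theorem 2** *In the Gaussian setting with $\sum_tp(t)<\infty$, the optimum and each trap are the limit of $x_t$ with positive probability.*

**Corollary 3** *In the Gaussian setting with $\sum_{s\le t}p(s)=O(\log t)$, the regret is almost surely $o(T)$ if and only if there is no trap or $\sum_tp(t)=\infty$.*

Thus no minimum rate of exploration is needed for almost sure success. Expected regret behaves differently.

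**Theorem 4** *In the Gaussian setting, let $\sum_{s\le t}p(s)=o(\log t)$. Let $v$ be a vertex with $J(v)=\emptyset$ whose multiplier vector $\lambda$ has entries of both signs. Then*
$$\Pr\Big(\mathrm{Regret}(T)\ge\tfrac T2\,c^\top(v-x^*)\Big)\ge T^{-\alpha-o(1)},\qquad\alpha=\frac{\|[-\lambda]_+\|^2}{2\|\lambda\|^2}<\frac12 .$$

If $d\ge2$ and $\mathcal P\subset\operatorname{int}\mathcal S$, every vertex other than the cheapest and the costliest qualifies. Under the hypotheses of Theorem 4, every such program therefore has regret $O(\sqrt{T\log\log T})$ almost surely, but expected regret polynomially larger than $\sqrt T$.

We do not claim that $\alpha$ is the exact exponent. We also leave open whether Theorems 2 and 4 hold for $p\equiv0$, since their proofs use $p(t)>0$.

## 5. Examples

**Knowing a constraint can hurt.** Let $a_1,a_2,a_3$ be planar unit vectors summing to zero. Take $b_i=2$, $c=-3a_1-a_2$, $\mathcal S=[-5,5]^2$ and $B=1$, and perturb the data slightly if Assumption 4 requires it. Use the Gaussian setting with $p(t)=0.1/t^3$.

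The triangle $\mathcal P$ is interior to $\mathcal S$, so the algorithm succeeds almost surely. Before perturbation, the vertex on constraints 1 and 3 has multipliers $(2,-1)$ and $\alpha=1/10$. So the expected regret eventually exceeds $T^{0.89}$. Now reveal constraint 3 by making it part of $\mathcal S$. The feasible set is unchanged, but that vertex becomes a trap, and the regret is linear with positive probability.

**General position cannot be replaced by strict feasibility.** Let $\mathcal S=[-1,1]^2$, $c=(-1,-1)$, $f(u)=u$, $p\equiv0$ and $\mathcal A_1=\mathbb R^3$, with Gaussian noise. The single unknown constraint has $a_1=(0,1)$ and $b_1=1$, so it repeats a known one.

While the estimate is near $(1,\frac12,\frac12)$, the plug-in optimum lies on the top edge near $(0,1)$. Both the true and the estimated constraint functions vanish there. The least-squares update is then
$$\hat\theta_{1,t+1}=\hat\theta_{1,t}+M_{t+1}^{-1}y_t\,\xi_1(t).$$
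Stopped on leaving that neighborhood, this is a martingale of total variance at most $\sigma^2\operatorname{tr}M_{d+2}^{-1}$. The first estimate has full support. For small $\sigma$, Doob's inequality shows that with positive probability the plays stay near $(0,1)$ forever, far from every vertex.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 67, 2021.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. In *NIPS*, 2010.

A. Gangrade, T. Chen, and V. Saligrama. Safe linear bandits over unknown polytopes. In *COLT*, 2024.

A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

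S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In *NeurIPS*, 2018.

N. B. Keskin and A. Zeevi. On incomplete learning and certainty-equivalence control. *Operations Research*, 66, 2018.

T. L. Lai and H. Robbins. Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Z. Wahrsch. Verw. Gebiete*, 56, 1981.

T. L. Lai and H. Robbins. Iterated least squares in multiperiod control. *Advances in Applied Mathematics*, 3, 1982.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 1982.

A. Slivkins, Y. Xu, and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.

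C. Z. Wei. Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Annals of Statistics*, 15, 1987.

W. Yang, S. Mannor, and H. Xu. Online linear programming with unobserved constraints. Manuscript.

## Appendix A. Proof of Theorem 1

All statements hold almost surely. Implied constants and the meaning of "large $t$" may depend on the program and the sample path, but not on running indices.

Put $t_0=d+2$ and $\ell=\log\log t$. The matrix $M_{t_0}$ is deterministic and positive definite. For $i\le m$ and $s\ge t_0$, define
$$\Delta_{i,s}=\hat\theta_{i,s}-\theta_i,\qquad\varepsilon_{i,s}=\Delta_{i,s}^\top y_s,\qquad N_{i,s}=\sum_{j<s}\xi_i(j)y_j,\qquad h_s=\|y_s\|^2_{M_s^{-1}}.$$
Let $\varepsilon_s=(\varepsilon_{i,s})_{i\le m}$ and $\beta_t=1+\max_{i,\,s\le t}\|N_{i,s}\|^2_{M_s^{-1}}$. Sums of $\varepsilon_s$ or $h_s$ start at $t_0$.

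### A.1 Standard tools

**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let each $w_s$ be determined before $\xi(s)$ is drawn, let $W_t=\sum_{s<t}w_sw_s^\top$, and let $\Gamma\succ0$ be deterministic. With probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{s<t}\xi_i(s)w_s\Big\|^2_{(\Gamma+W_t)^{-1}}\le R^2\big[\log\det(\mathrm{Id}+\Gamma^{-1}W_t)+2\log(1/\delta)\big].$$
If $\Gamma\preceq W_t$, the squared $W_t^{-1}$-norm is at most twice the left side.

**(F2)** (Elliptical potential; ibid., Lemma 11.) Let $U$ be a finite set of rounds, $\Gamma\succeq M_{t_0}$, and $\Gamma_s=\Gamma+\sum_{j\in U,\,j<s}y_jy_j^\top$. Then
$$\sum_{s\in U}\|y_s\|^2_{\Gamma_s^{-1}}=O\Big(\log\det\big(\mathrm{Id}+\Gamma^{-1}\textstyle\sum_{s\in U}y_sy_s^\top\big)\Big)=O(\log(2+|U|)).$$

**(F3)** (Martingale strong law.) If the $\zeta_s$ are i.i.d. and centered with finite variance, and each $u_s$ is determined before $\zeta_s$ is drawn, then $\sum_{s\le t}u_s\zeta_s=o(\sum_{s\le t}u_s^2)+O(1)$.

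Fix $i,s$ and drop them from the notation. The vector inside the norm in (2), evaluated at the estimate, is
$$\varrho=G\Delta-N,\qquad G=\sum_{j<s}\phi_jy_jy_j^\top,\qquad\phi_j=\int_0^1f'(\theta^\top y_j+u\Delta^\top y_j)\,du.$$
Comparing with the true parameter gives $\|\varrho\|_{M^{-1}}\le\|N\|_{M^{-1}}$. Hence $c_f\|\Delta\|_M^2\le\Delta^\top G\Delta\le2\|\Delta\|_M\|N\|_{M^{-1}}$. Together with (F2), this gives, for every $U\subseteq[t_0,t]$,
$$\|\Delta_{i,s}\|^2_{M_s}=O(\beta_s),\qquad\|\varepsilon_s\|^2=O(\beta_sh_s),\qquad\sum_{s\in U}\|\varepsilon_s\|^2=O\big(\beta_t\log(2+|U|)\big).\tag{4}$$

By (F1) with $\Gamma=M_{t_0}$, we have $\beta_t=O(\log t)$. By (F2), the $n$-th largest $h_s$ is $O(\log(2+n)/n)$, so $\sum_sh_s^2<\infty$.

### A.2 Almost every round is near a vertex

Consider a greedy round with $\|\varepsilon_s\|\le\eta$. At least $d$ plug-in constraints are tight at $x_s$, and any $d$ of them form a basis. If $v$ is its basic solution, then $z_s=x_s-v$ satisfies
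$$a_i^\top z_s=-\varepsilon_{i,s}\ \text{ for its unknown members},\qquad a_j^\top z_s=0\ \text{ for its known members}.\tag{5}$$
Thus $\|z_s\|\le C\|\varepsilon_s\|$ for a deterministic $C$. Moreover, $x_s$ violates the true constraints by at most $\eta$.

There are finitely many basic solutions, all distinct. So for a small deterministic $\eta$, the point $v$ is a vertex of $\mathcal P$, and the tight plug-in constraints are exactly $I(v)\cup J(v)$. Shrink $\eta$ so that $|c^\top z_s|$ is less than a third of the smallest cost difference between vertices.

Call such a round a *visit to $v$*. Let $n_v(t)$ count the visits to $v$ before round $t$, and let $n_0(t)$ count the exploratory rounds before $t$.

**Lemma 5** *All but $O(\log^2t)$ rounds before $t$ are visits. Over these visits, $\sum\|z_s\|^2=O(\beta_t\log t)$.*

**Proof** Equation (4) gives the second claim. It also shows that only $O(\log^2t)$ rounds have $\|\varepsilon_s\|>\eta$.

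The exploratory points are i.i.d. and satisfy $\mathbb E[yy^\top]\succ0$. By the strong law, the initial and exploratory rounds contribute at least $c_0n_0(t)\mathrm{Id}$ to $M_t$, for some random $c_0>0$.

A strictly feasible point exists, so an infeasible plug-in program requires $\max_i\|\Delta_{i,t}\|$ to exceed a fixed constant. By (4), this forces $n_0(t)=O(\log t)$ in such rounds. The coin also succeeds only $O(\log t)$ times. Hence $n_0(t)=O(\log t)$ for all $t$. ∎

The design is therefore close to one of few deterministic designs, which shrinks the confidence radius.

**Lemma 6** *We have $\beta_t=O(\ell)$. Moreover, $n_v(t)\,y(v)y(v)^\top\preceq O(\ell^2)M_t$ for every vertex $v$, and $\sum\tilde z_s\tilde z_s^\top\preceq O(\ell^2)M_t$, where the sum is over visits before $t$.*

**Proof** We use $y_s=y(v)+\tilde z_s$ and $(u+w)(u+w)^\top\preceq2uu^\top+2ww^\top$ throughout. Let
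$$D_t=\mathrm{Id}+\sum_vn_v(t)\,y(v)y(v)^\top.$$
Lemma 5 gives $M_t\preceq O(\log^2t)D_t$ and $D_t\preceq O(\log^2t)M_t$.

For $2^{k-1}<t\le2^k$, round each nonzero $n_v(t)$ down to a power of two. The resulting matrix $D$ belongs to a deterministic family of size at most $(k+2)^V$, where $V$ is the number of vertices. For large $k$, the matrix $\Gamma=k^{-3}D$ satisfies $\Gamma\preceq M_t\preceq2k^6\Gamma$. Apply (F1) to every such $\Gamma$ with $\delta=(k+2)^{-V-2}$. The Borel–Cantelli lemma gives $\|N_{i,t}\|^2_{M_t^{-1}}=O(\log k)$, which is the first claim.

For the second, we may assume $n=n_v(t)\ge2$. Let $\Gamma$ be $M_{t_0}$ plus the contribution of the first $\lfloor n/2\rfloor$ visits to $v$, and let $U$ be the remaining visits. The same comparisons give $\sum_Uy_sy_s^\top\preceq O(\log^4t)\Gamma$. So $\sum_Uh_s=O(\ell)$ by (F2), and $\sum_U\|z_s\|^2=O(\ell^2)$ by (4). Therefore
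$$\tfrac n2\,y(v)y(v)^\top\preceq2M_t+O(\ell^2)\mathrm{Id}\preceq O(\ell^2)M_t.$$
The third claim follows from the second and $\tilde z_s=y_s-y(v)$. ∎

### A.3 Prediction errors excite the design

Let $\mathcal V_t=\{v:n_v(t)\ge\log t\}$, which is nonempty for large $t$. Let $\mathcal R_t$ be the set of visits to $\mathcal V_t$ before round $t$. It omits only $O(\log^2t)$ rounds. Put
$$I_t=\bigcap_{v\in\mathcal V_t}I(v),\qquad J_t=\bigcap_{v\in\mathcal V_t}J(v).$$

We first compare $\varepsilon_{i,s}$ with the ordinary least-squares prediction error $\varepsilon^{\rm lin}_{i,s}=N_{i,s}^\top M_s^{-1}y_s$.

**Lemma 7** *For $i\in I_t$,*
$$\sum_{s<t}(\varepsilon_{i,s}-\varepsilon_{i,s}^{\rm lin})^2=O(\ell^2),\qquad\sum_{j<t}\big(\Delta_{i,t}^\top y_j-\xi_i(j)\big)=O(\log^2t).\tag{6}$$

**Proof** Fix $s\le t$ and use the notation of A.1. Put
$$q=M^{-1}\varrho,\qquad\psi_j=f'(\hat\theta^\top y_j),\qquad H=\sum_{j<s}\psi_jy_jy_j^\top.$$
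Both $\|q\|_M^2$ and $\|\Delta\|_M^2$ are $O(\ell)$.

Half the squared objective in (2) has gradient $\nu=Hq$ at $\hat\theta$. So $\nu^\top(\theta'-\hat\theta)\ge0$ for every admissible $\theta'$. The admissible set contains a ball of some radius $r_0$ about $\theta$, whence
$$r_0\|\nu\|\le-\nu^\top\Delta\le l_f\|q\|_M\|\Delta\|_M=O(\ell).$$
Since $M\Delta-N=(M-G)\Delta+(M-H)q+\nu$, we have
$$M\Delta-N=\sum_{j<s}\gamma_jy_j+\nu,\qquad\gamma_j=(1-\phi_j)\Delta^\top y_j+(1-\psi_j)q^\top y_j.\tag{7}$$

Set $\kappa_j^2=\ell h_j$ for $j\in\mathcal R_t$, and $\kappa_j=1$ otherwise. For $j\in\mathcal R_t$ with $j<s$, equation (5) gives $\theta^\top y_j=-\varepsilon_{i,j}=O(\kappa_j)$. Also $\Delta^\top y_j=O(\kappa_j)$, because $M_s\succeq M_j$. By Assumption 2, both $1-\phi_j$ and $1-\psi_j$ are $O(\kappa_j)$ for every $j<s$. Hence $\sum_j\gamma_j^2/\kappa_j^2=O(\ell)$.

Take the last coordinate of (7) at $s=t$. Cauchy–Schwarz and $\sum_{j<t}\kappa_j^2=O(\log^2t)$ give the second claim.

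For the first, take the inner product of (7) with $M_s^{-1}y_s$:
$$(\varepsilon_{i,s}-\varepsilon^{\rm lin}_{i,s})^2\le O(\ell)\sum_{j<s}\kappa_j^2(y_j^\top M_s^{-1}y_s)^2+O(\ell^2)\|M_s^{-1}y_s\|^2 .$$
The Sherman–Morrison formula gives $M_s^{-1}y_sy_s^\top M_s^{-1}=(1+h_s)(M_s^{-1}-M_{s+1}^{-1})$, and $h_s$ is bounded. So the sum over $s$ telescopes to at most
$$O(\ell)\Big(1+\sum_{t_0\le j<t}\kappa_j^2h_j\Big)+O(\ell^2).$$
In the inner sum, $\mathcal R_t$ contributes $\ell\sum h_j^2=O(\ell)$. The other $O(\log^2t)$ rounds contribute $O(\ell)$ by (F2). ∎

Put $\mu_t=\ell/\sqrt{\log t}$. The next lemma produces directions along which the constraints have been learned.

**Lemma 8** *For large $t$ and every $g\in\mathbb R^{I_t}$, there is $u\in\mathbb R^d$ with*
$$a_i^\top u=g_i\ \ (i\in I_t),\qquad a_j^\top u=0\ \ (j\in J_t),$$
$$\|u\|=O(\sqrt\ell)\|g\|,\qquad\|\tilde u\|_{M_t^{-1}}=O(\mu_t)\|g\|.$$

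**Proof** If $I_t$ is empty, take $u=0$. Otherwise we first bound the prediction errors from below.

Fix $w\in\mathbb R^m$. Put $\zeta_s=w^\top\xi(s)$, $e_s=w^\top\varepsilon_s^{\rm lin}$ and $Q_s=\|\sum_iw_iN_{i,s}\|^2_{M_s^{-1}}$. Sherman–Morrison gives
$$Q_{s+1}-Q_s=\frac{h_s\zeta_s^2+2e_s\zeta_s-e_s^2}{1+h_s}.$$
Cauchy–Schwarz in the last coordinate gives $h_s\ge1/(s-1)$. Hence
$$\Lambda_t:=\sum_{s<t}\frac{h_s}{1+h_s}\ge\log t-O(1),$$
whereas $Q_t=O(\ell)$ by Lemma 6. Sum the recursion, and apply (F3) to the terms in $\zeta_s$ and in $\zeta_s^2-w^\top\Sigma w$. This yields
$$\frac1{\Lambda_t}\sum_{s<t}\frac{e_s^2}{1+h_s}\to w^\top\Sigma w .$$
Polarization over finitely many $w$ shows that $\sum_{s<t}\varepsilon_s^{\rm lin}(\varepsilon_s^{\rm lin})^\top\succeq\frac12\Sigma\log t$ for large $t$.

Restrict to the coordinates in $I_t$, and use (6) to replace $\varepsilon^{\rm lin}$ by $\varepsilon$. By (4), dropping the rounds outside $\mathcal R_t$ costs $O(\ell^2)$. So for some $c_1>0$,
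$$E:=\sum_{s\in\mathcal R_t}\varepsilon_{I_t,s}\varepsilon_{I_t,s}^\top\succeq c_1\log t\cdot\mathrm{Id}.$$

Set $\omega_s=-\varepsilon_{I_t,s}^\top E^{-1}g$ and $u=\sum_{s\in\mathcal R_t}\omega_sz_s$. The required equations follow from (5). Also $\sum\omega_s^2=g^\top E^{-1}g=O(\|g\|^2/\log t)$. The two norm bounds follow by Cauchy–Schwarz from $\sum\|z_s\|^2=O(\ell\log t)$ and $\sum\tilde z_s\tilde z_s^\top\preceq O(\ell^2)M_t$. ∎

### A.4 One vertex takes over

**Lemma 9** *Only finitely many plug-in programs are infeasible. There is a vertex $v$ with $\mathcal V_t=\{v\}$ for all large $t$, and costlier vertices are visited finitely often.*

**Proof** Let $v$ be the cheapest vertex in $\mathcal V_t$, and $\bar v$ the average of $\mathcal V_t$. Take $u$ from Lemma 8 with $g=(-1,\dots,-1)$. Put
$$\tau=(\log t)^{-1/5},\qquad x=(1-\tau)v+\tau\bar v+\tau^2u.$$
At $x$, the constraints in $J_t$ are tight and those in $I_t$ have slack $\tau^2$. Every other constraint is slack at some vertex of $\mathcal V_t$, so its slack at $x$ is at least a constant times $\tau$.

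For $t\le s\le t^2$, we have $\|\Delta_{i,s}\|_{M_t}=O(\sqrt\ell)$. Lemmas 6 and 8 give $\|y(x)\|_{M_t^{-1}}=O(\mu_t)$. The estimation error at $x$ is thus $O(\sqrt\ell\mu_t)=o(\tau^2)$. So $x$ is feasible for all these plug-in programs, and its cost is $c^\top v+o(1)$. Consequently no vertex costlier than $v$ is visited during $[t,t^2]$.

Now let $v$ be the cheapest vertex that lies in $\mathcal V_t$ infinitely often. Choose a large $t$ with $v\in\mathcal V_t$, such that no cheaper vertex lies in $\mathcal V_s$ for $s\ge t$. By the preceding paragraph and Lemma 5, all but $O(\log^2t)$ rounds in $[t,t^2)$ visit $v$. So $v\in\mathcal V_{t^2}$. Repeating the argument at $t^2,t^4,\dots$ proves the lemma. ∎

Fix this $v$, and write $I=I(v)$, $J=J(v)$ and
$$L=\{u:a_j^\top u=0\text{ for }j\in J\},\qquad F=v+L.$$
The map $u\mapsto(a_i^\top u)_{i\in I}$ is a bijection from $L$ to $\mathbb R^I$. Lemmas 6 and 8 therefore give
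$$\|y(v)\|_{M_t^{-1}}=O(\mu_t),\qquad\|\tilde u\|_{M_t^{-1}}=O(\mu_t)\|u\|\quad(u\in L).\tag{8}$$
Thus every constraint is estimated with error $O(\sqrt\ell\mu_t)\to0$ on bounded subsets of $F$.

### A.5 The remaining rounds

Let $K_t$ be the set of rounds before $t$ that are not visits to $v$, including the initial rounds. Put $k_t=|K_t|$ and $M'_t=\sum_{s\in K_t}y_sy_s^\top$. Since exploration may be arbitrarily slow, we need an error bound in terms of $k_t$ alone.

**Lemma 10** *For every $i\le m$, $\|\Delta_{i,t}\|^2_{M'_t}=O(\sqrt{k_t})$.*

**Proof** If $k_t\ge\ell^2$, use (4) and Lemma 6. Assume $k_t<\ell^2$, so that $\sqrt{k_t\ell}\,\mu_t=o(1)$.

Identify an affine function with its vector of values at $x_1,\dots,x_{t-1}$. The Euclidean norm of this vector is the $M_t$-norm of the coefficients. Let $\|\cdot\|_K$ be the Euclidean norm over the coordinates in $K_t$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{t-1}$ onto affine functions, and $\Pi_0$ the projection onto those vanishing on $F$. The latter are supported on $K_t$. Put $\Pi_1=\Pi-\Pi_0$.

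Let $\pi$ be the orthogonal projection of $\mathbb R^d$ onto $F$, and write $\varphi^\circ=\varphi\circ\pi$. By (8), $\sup_{\mathcal S}|\varphi^\circ|=O(\mu_t)\|\varphi\|$. If $\varphi$ is in the range of $\Pi_1$, it is orthogonal to $\varphi-\varphi^\circ$. Hence $\|\varphi\|_K\le\|\varphi^\circ\|_K=O(\sqrt{k_t}\mu_t)\|\varphi\|$. Taking $\varphi=\Pi_1u$ gives
$$\|\Pi_1u\|=O(\sqrt{k_t}\mu_t)\|u\|\quad\text{for $u$ supported on }K_t.\tag{9}$$
Apply (F1) in $L^\perp$ with $w_s=x_s-\pi x_s$ and $\Gamma=W_{t_0}$, for each of the finitely many possible $v$. This gives $\|\Pi_0\xi_i\|^2=O(\log k_t)$, where $\xi_i=(\xi_i(s))_{s<t}$.

The objective in (2) is $\|\Pi\rho(\theta)\|$, where $\rho_s(\theta)=f(\theta^\top y_s)-r_i(s)$. Let $\Delta$ be the affine function with coefficients $\Delta_{i,t}$. Let $\theta'$ be $\theta_i$ plus the coefficients of $\Delta^\circ$. These coefficients tend to zero, so $\theta'$ is admissible for large $t$.

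We have $\|\Delta^\circ\|_K=o(1)$, and $\Delta^\circ=\Delta$ off $K_t$. Since $f$ is Lipschitz on admissible arguments,
$$\|\Pi_0\rho(\theta')\|=O(\sqrt{\log k_t}),\qquad\|\Pi\rho(\theta')\|=O(\sqrt\ell).$$

Put $\chi=\Delta-\Delta^\circ$ and $u=\rho(\hat\theta_{i,t})-\rho(\theta')$. Each $u_s$ equals $\chi_s$ times a number in $[c_f,l_f]$. So $u$ is supported on $K_t$ and $\|u\|\le l_f\|\chi\|$. Pairing $u$ with $\chi$ gives $\|\Pi u\|\ge c_f\|\chi\|$.

Optimality in (2) gives $\|\Pi\rho(\theta')+\Pi u\|\le\|\Pi\rho(\theta')\|$. Expanding and using (9),
$$\|\Pi u\|^2\le2\|\Pi_0\rho(\theta')\|\|u\|+2\|\Pi\rho(\theta')\|\|\Pi_1u\|=O(\sqrt{\log k_t})\|u\|.$$
Hence $\|\chi\|=O(\sqrt{\log k_t})$, and $\|\Delta\|_K\le\|\chi\|+o(1)$ finishes the proof. ∎

### A.6 Completion of the proof

**Counting the remaining rounds.** Suppose $k_t\to\infty$. Lemma 10 and (F2) give $\sum_{s\in K_t}\|\varepsilon_s\|^2=O(\sqrt{k_t}\log k_t)$. So only $o(k_t)$ rounds have $\|\varepsilon_s\|>\eta$. By Lemma 9,
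$$k_t=n_0(t)+\sum_{v':\,c^\top v'<c^\top v}n_{v'}(t)+o(k_t).\tag{10}$$

Suppose a cheaper vertex has $n_{v'}(t)\ge k_t^{3/4}$, and let $\bar x\in\mathcal S$ be the average of its visits. Jensen's inequality gives
$$\|\bar x-v'\|^2=O(k_t^{-1/4}\log k_t),\qquad(\Delta_{i,t}^\top y(\bar x))^2=O(k_t^{-1/4}).$$
So $\bar x$ violates the plug-in constraints by $o(1)$.

The normals at $v$ are independent, so some fixed point of $F\cap\mathcal S$ satisfies all unknown constraints strictly. By (8), it eventually satisfies the estimated ones with a fixed margin. Mixing it into $\bar x$ with weight $o(1)$ gives a plug-in feasible point of cost $c^\top v'+o(1)$. Round $t$ then cannot visit $v$. Thus (10) shows that
$$k_t=n_0(t)+o(k_t)\quad\text{as $t\to\infty$ through visits to }v.\tag{11}$$

At each visit to $v$, the plug-in optimality conditions read
$$c+\sum_{i\in I}\hat\lambda_i\hat a_{i,t}+\sum_{j\in J}\hat\lambda_ja_j=0,\qquad\hat\lambda\ge0,\tag{12}$$
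where $\hat a_{i,t}$ is the estimated normal.

**Part (b), summable schedules.** Here $n_0(t)$ is bounded, by Borel–Cantelli and Lemma 9. Then (11) rules out $k_t\to\infty$, so all late rounds visit $v$.

If $I=\emptyset$, then (12) gives $v=x^*$. Otherwise restrict (12) to $L$. By (8), the restrictions of the $\hat a_{i,t}$ converge to those of the $a_i$, which form a basis of the dual of $L$. So $\hat\lambda_i\to\lambda_i(v)$ for $i\in I$. These limits are nonnegative and nonzero, so $v$ is $x^*$ or a trap.

**Part (b), divergent schedules.** Now $n_0(t)\to\infty$, and $M'_t\succeq c_0n_0(t)\mathrm{Id}$ as in Lemma 5. Lemma 10 and (11) show that $\Delta_{i,t}\to0$ along visits to $v$. Passing to the limit in (12) gives $v=x^*$.

The sum in (10) is then empty, so $\Delta_{i,t}\to0$ along all rounds. Every late greedy round is therefore a visit, and by Lemma 9 it visits $v$.

**Part (a).** In both cases, every late greedy round $t$ visits $v$, so $z_t\in L$. Let $\bar Z_t=\frac1{t-1}\sum\|z_s\|$, summed over earlier visits to $v$.

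In the second equation of (6), replace each $y_j$ by $y(v)$. By (8), a visit to $v$ changes the sum by $O(\sqrt\ell\mu_t)\|z_j\|$. Each of the $O(\log^2t)$ other rounds changes it by $O(\sqrt\ell)$. Combining this with (5) and (8) gives, for $i\in I$,
$$a_i^\top z_t=-\bar\xi_i(t)+O\Big(\sqrt\ell\mu_t\,(\|z_t\|+\bar Z_t)+\frac{\log^3t}t\Big).\tag{13}$$

Lemmas 5 and 6 give $\bar Z_t=O(\sqrt{\ell\log t/t})$. The law of the iterated logarithm gives $\bar\xi(t)=O(\sqrt{\ell/t})$. Since $\sqrt\ell\mu_t\to0$, equation (13) yields $\|z_t\|=O(\ell^2/\sqrt t)$, and hence $\bar Z_t=O(\ell^2/\sqrt t)$. The remainder in (13) is therefore $O(\ell^{7/2}/\sqrt{t\log t})=o(t^{-1/2})$, which proves (3).

**Part (c).** In late greedy rounds, $c^\top z_t=-\sum_{i\in I}\lambda_i(v)a_i^\top z_t$, and the constraints outside $I$ are satisfied. Sum (3) over these rounds. All other rounds contribute $O(\log T)$. ∎

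## Appendix B. Proofs of Theorems 2 and 4

The set of bases depends only on $\mathcal S$ and $m$, and Assumption 4 is the nonvanishing of finitely many polynomials. So it holds for almost every member of any affine family of unknown constraints that contains the true ones.

**Proof of Theorem 2** We begin with $x^*$. The set $E$ of rounds in which the coin succeeds is finite, and every finite $E\subset[t_0,\infty)$ has positive probability. Given $E$, the algorithm runs with schedule $\mathbf 1_E$. Suppose that $x^*$ is the limit with probability zero. By Theorem 1, every such schedule then leads almost surely to a trap.

Let $\eta_0$ be a third of the smallest distance between vertices. Choose $t_0\le t_1<t_2<\cdots$ recursively, with $t_{j+1}>2t_j$. Make $t_{j+1}$ so large that, under the schedule $\mathbf 1_{\{t_1,\dots,t_j\}}$,
$$\Pr\big(\text{round }t_{j+1}-1\text{ is greedy and }\|x_{t_{j+1}-1}-x^*\|>\eta_0\big)\ge\tfrac12 .$$
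These probabilities are unchanged under the schedule $\mathbf 1_{\{t_1,t_2,\dots\}}$. That schedule has divergent partial sums of size $O(\log t)$, so Theorem 1 makes the probabilities tend to zero. This is a contradiction.

Now let $v$ be a trap, and define $F$ as in A.4. Pick $i\in I(v)$ and replace $\theta_i$ by $\theta_i-\tau\sum_{j\in J(v)}(a_j^\top,b_j)^\top$. The feedback on $F$ is unchanged, and $v$ remains a vertex. Its multipliers on $I(v)$ are unchanged, while those on $J(v)$ become $\lambda_j(v)+\tau\lambda_i(v)$. Choose $\tau$ so that these are positive and Assumption 4 holds. Then $v$ is optimal for the new program, whose law we denote by $\Pr'$.

By the first part and (3), there is a deterministic $T_1$ such that the event
$$\mathcal E=\{x_t\in F\text{ and }\|x_t-v\|\le\eta_0\text{ for all }t\ge T_1\}$$
has $\Pr'(\mathcal E)>0$. Let $\mathcal E_T$ impose the same conditions only up to round $T$. On $\mathcal E_T$, the likelihood ratio of the first $T$ rounds equals that of the rounds before $T_1$, a positive variable $Z$. Hence $\Pr(\mathcal E_T)=\mathbb E'[Z\mathbf 1_{\mathcal E_T}]$. Letting $T\to\infty$ gives $\Pr(\mathcal E)>0$. On $\mathcal E$, the limit in Theorem 1 must be $v$. ∎

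**Proof of Theorem 4** We use a change of measure, as Fan and Glynn (2021) do for the regret tails of bandit algorithms.

Let $A$ be the square matrix with columns $a_i$, $i\in I=I(v)$, so that $c+A\lambda=0$. Tilt these constraints about $v$ by setting
$$A'=A(\mathrm{Id}+D)^{-1},\qquad b'_I=A'^\top v.$$
The multipliers of $v$ become $(\mathrm{Id}+D)\lambda$.

The matrix $D_0=[-\lambda]_+\lambda^\top/\|\lambda\|^2$ satisfies $(\mathrm{Id}+D_0)\lambda=[\lambda]_+$, and its Frobenius norm satisfies $\|D_0\|_F^2=2\alpha<1$. So there are matrices $D$ arbitrarily close to $D_0$ for which $\mathrm{Id}+D$ is invertible, all new multipliers are positive, and Assumption 4 holds. Fix one, and let $\Pr'$ be the law under the tilted program.

Let $\mathcal E$ be the event that the greedy plays converge to $v$. Then $\Pr'(\mathcal E)>0$, by Theorem 2 for summable schedules and by Theorem 1 otherwise.

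Let $\delta_t$ be the original mean feedback at $x_t$ minus the tilted mean feedback, and let $\xi$ denote the noise under $\Pr'$. On $\mathcal E$, equation (3) and $f(u)=u+O(u^2)$ show that in greedy rounds the $I$-coordinates of $\delta_t$ are
$$D^\top A'^\top(x_t-v)+O(\|x_t-v\|^2)=-D^\top\bar\xi_I(t)+o(t^{-1/2}).$$
The other coordinates vanish. There are $o(\log T)$ exploratory rounds, and $\delta_t$ is bounded in each.

The sum $\sum_{2\le t\le T}\|D^\top\bar\xi_I(t)\|^2$ has mean $\sigma^2\|D\|_F^2\log T+O(1)$. Its variance is $O(\log T)$, because the terms $s\le t$ have covariance $O(t^{-2})$. With (F3), the likelihood ratio $Z_T$ of the first $T$ rounds therefore satisfies
$$\frac{\log Z_T}{\log T}=\frac1{\sigma^2\log T}\sum_{t\le T}\Big(\delta_t^\top\xi(t)-\tfrac12\|\delta_t\|^2\Big)\longrightarrow-\tfrac12\|D\|_F^2$$
in $\Pr'$-probability on $\mathcal E$.

On $\mathcal E$, the regret measured in the original program is $(1+o(1))\,T\,c^\top(v-x^*)$. Hence, for every $\epsilon>0$ and all large $T$,
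$$\Pr\Big(\mathrm{Regret}(T)\ge\tfrac T2\,c^\top(v-x^*)\Big)\ge\tfrac12\Pr{}'(\mathcal E)\;T^{-\|D\|_F^2/2-\epsilon}.$$
Letting $\epsilon\to0$ and $D\to D_0$ gives the exponent $\alpha$. ∎
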